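\documentclass[10pt]{amsart}

\usepackage{amsmath,amssymb,mathtools}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hn}{\mathbb{H}_n}
\newcommand{\DD}{\mathcal{D}}
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator*{\sbjto}{subject\;to}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title[Saddle Points in Dictionary Learning]{A Short Proof of the Saddle Point Theorem for Dictionary Learning with Error Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

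\begin{abstract}
A dictionary is a finite family of vectors from which signals are synthesized. When every sample must be reproduced to a prescribed accuracy, Sheriff and Chatterjee improve a dictionary by solving a convex-concave min-max problem. Their main result asserts that the regularized version of this problem has a unique saddle point. In this article the saddle point is read off from the Lagrange multipliers of an ordinary convex program, whose variables are the dictionary and the reciprocals of the sizes of the codes. The proof consists of one separating hyperplane and one identity. It shows that the dual variables and the reconstructions are always unique. The dictionary itself need not be, and we determine exactly when it is. For positive error thresholds, the same argument also decides when a saddle point exists without regularization.
\end{abstract}

\maketitle

\section{Introduction}

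Many signals of high dimension are well approximated by combinations of a few vectors from a suitable family. The family is called a \emph{dictionary} and its members are called \emph{atoms}. Fourier and wavelet bases are the classical examples. In \emph{dictionary learning} the atoms are instead fitted to the data \cite{OF97}, \cite{AEB06}, \cite{MBPS10}.

A common way of fitting them is to minimize a weighted sum of a sparsity penalty and the squared reconstruction error. If each sample $x_t$ comes with its own error threshold $\epsilon_t$, the more natural problem is
\begin{equation}\label{eq:intro}
\begin{cases}
\begin{aligned}
&\minimize_{D\in\DD,\ (f_t)_t} && \frac1T\sum_{t=1}^T\norm{f_t}_1\\
&\sbjto && \norm{x_t-Df_t}\leq\epsilon_t\quad\text{for } t=1,\ldots,T,
\end{aligned}
\end{cases}
\end{equation}
where $\DD$ is the set of admissible dictionaries. Alternating minimization makes no progress on \eqref{eq:intro}, because the objective is constant once the codes $f_t$ are fixed. Sheriff and Chatterjee \cite{SC19b} get around this with their min-max reformulation of linear inverse problems \cite{SC19a}, \cite{SC20}. The dictionary update becomes a min-sup problem in which the dual variables range over open cones. Their main result \cite[Proposition 3.2]{SC19b} asserts that this problem has a unique saddle point whenever a regularization parameter $\delta$ is positive.

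Their proof, the only one we know of, works on the dual side. It exchanges the minimum and the supremum by Sion's theorem and eliminates the dictionary by a closed formula. It then maximizes over the closures of the cones, excludes the boundary by a perturbation estimate, and returns to a saddle point by Danskin's theorem. Uniqueness is a separate appeal to concavity and to the closed formula. That formula divides by a quantity that can vanish, and when it vanishes the dictionary can fail to be unique. So this part of the statement needs a correction, which we supply.

We work on the primal side. Write $f_t=h_t/s_t$, fix the directions $h_t$, and leave the scalars $s_t>0$ free. The constraint in \eqref{eq:intro} becomes
\[
\norm{s_tx_t-Dh_t}\leq\epsilon_ts_t,
\]
which is \emph{jointly} convex in $(D,s_t)$. Regularization adds $\delta$ to the right side, so that $D=0$ is strictly feasible for small $s_t$, and Lagrange multipliers exist. The multipliers times the unit residuals are the required dual variables. They lie in the open cones because the cost has a negative derivative in each $s_t$, and a single identity shows that they are both optimal and unique. No minimax theorem, envelope theorem, boundary estimate or formula for the dictionary is needed, and the proof applies to every compact convex $\DD$ containing $0$.

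The closest related results concern the encoding of one sample. Its saddle points are described, and their existence is linked to strict feasibility, in \cite[Theorem 2.10 and Remark 2.9]{SC20}. For $\delta=0$, Sheriff, Redel and Mohajerin Esfahani \cite{SRM22} minimize the least scaling of a direction that meets the error constraint, and they express the dual variable as a multiple of the residual. In the dictionary update, by contrast, all the samples are coupled through $D$. Passing to a reciprocal scale is an old device. It underlies the Charnes--Cooper transformation \cite{CC62}, and related rescalings occur in gauge and radial duality \cite{ABDFM17}, \cite{Gri21}. The multiplier rule is Slater's, and we include its textbook proof \cite[Section 5.3.2]{BV04}. Our contribution is the observation that these devices make the dictionary update an ordinary convex program, and the proof that follows from it.

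Section \ref{sec:problem} sets up the encoding and dictionary learning problems. Section \ref{sec:results} states and discusses the main results, and Section \ref{sec:proofs} proves them.

\section{The dictionary learning problem and its min-max form}\label{sec:problem}

Let $\Hn$ be a real Hilbert space of finite dimension $n\geq1$. A dictionary is a tuple $D=(d(1),\ldots,d(K))\in\Hn^K$, and it acts on $f\in\R^K$ by $Df=\sum_i f(i)d(i)$. We fix a parameter $\delta\geq0$, samples $x_1,\ldots,x_T\in\Hn$, and thresholds satisfying
\[
0\leq\epsilon_t<\norm{x_t}\quad\text{for every } t.
\]

\subsection{The encoding problem}
Let the cost $c:\R^K\to[0,+\infty[$ be positively homogeneous of order $p>0$, with $V_c\coloneqq\{f:c(f)\leq1\}$ compact and convex. The cost of encoding $x_t$ with $D$ is
\begin{equation}\label{eq:encoding}
C_t(D)\coloneqq\inf\big\{\theta^p:\ \theta>0,\ h\in V_c,\ \norm{x_t-\theta Dh}\leq\epsilon_t+\delta\theta\big\}.
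\end{equation}
This is the encoding problem of \cite{SC19b}, with the code written as $f=\theta h$.

\subsection{The dictionary learning problem}
Given a nonempty compact convex set $\DD\subset\Hn^K$, the task is to minimize $\sum_tC_t(D)$ over $\DD$. We drop the factor $1/T$ throughout, since it changes neither minimizers nor saddle points. The standard choice of $\DD$, and the one used in the proof of \cite[Proposition 3.2]{SC19b}, is
\begin{equation}\label{eq:standard}
\DD=\{D:\ \norm{d(i)}\leq1\text{ for } i=1,\ldots,K\}.
\end{equation}

For $z\in\Hn$ put
\[
a_t(z)\coloneqq\ip{z}{x_t}-\epsilon_t\norm{z},\qquad
\Lambda_t\coloneqq\{z:a_t(z)>0\},\qquad
\Lambda\coloneqq\Lambda_1\times\cdots\times\Lambda_T.
\]
Each $\Lambda_t$ is an open cone that contains $x_t$ and does not contain $0$. Given $r>0$, $q\in\,]0,1[$ and $h_1,\ldots,h_T\in\R^K$, the \emph{dictionary update} is the problem
\begin{equation}\label{eq:minmax}
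\min_{D\in\DD}\ \sup_{\lambda\in\Lambda}\ L(D,\lambda),\qquad
L(D,\lambda)\coloneqq\sum_{t=1}^T\Big(r\,a_t(\lambda_t)^q-\delta\norm{\lambda_t}-\ip{\lambda_t}{Dh_t}\Big).
\end{equation}
A pair $(D',\lambda')\in\DD\times\Lambda$ is a \emph{saddle point} if
\[
L(D',\lambda)\leq L(D',\lambda')\leq L(D,\lambda')\quad\text{for all }(D,\lambda)\in\DD\times\Lambda,
\]
and we then call $D'$ a \emph{saddle dictionary}.

\section{Main results and discussion}\label{sec:results}

From now on $p\coloneqq q/(1-q)$ and $\kappa\coloneqq(rq)^{1+p}/p$. For $s>0$, differentiation in $a$ gives the following form of Young's inequality:
\begin{equation}\label{eq:young}
ra^q-sa\leq\kappa s^{-p}\quad\text{for all } a>0,\quad\text{with equality exactly at } a=p\kappa s^{-p-1}.
\end{equation}

We first recall why \eqref{eq:minmax} is relevant to dictionary learning. The following lemma is essentially known, see \cite[Theorem 2.10]{SC20} and \cite{SRM22}. It serves as motivation and is not used in Section \ref{sec:proofs}.

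\begin{lemma}\label{lem:value}
For $y\in\Hn$, let $\eta\coloneqq\inf\{\theta\geq0:\norm{x_t-\theta y}\leq\epsilon_t+\delta\theta\}\in\,]0,+\infty]$. Then
\[
\sup_{z\in\Lambda_t}\big(r\,a_t(z)^q-\delta\norm z-\ip zy\big)=\kappa\eta^p.
\]
\end{lemma}

\begin{proof}
Put $b(z)\coloneqq\delta\norm z+\ip zy$. If $\eta$ is finite, the Cauchy--Schwarz inequality gives $a_t\leq\eta b$, and \eqref{eq:young} with $s=1/\eta$ gives the upper bound. If $0<\theta<\eta$, the compact convex set $\{\tau w:0\leq\tau\leq\theta,\ \norm{w-y}\leq\delta\}$ misses the closed ball of radius $\epsilon_t$ about $x_t$. Strict separation yields $z$ with $a_t(z)>\max\{0,\theta b(z)\}$. Scale $z$ so that $a=a_t(z)$ gives equality in \eqref{eq:young} for $s=1/\theta$. Then $r\,a_t(z)^q-b(z)\geq\kappa\theta^p$, and we let $\theta\uparrow\eta$.
\end{proof}

Suppose that $q$ is chosen so that $p$ is the order of the cost $c$. By the lemma and \eqref{eq:encoding}, minimizing $\sup_\lambda L(D,\lambda)$ over $h_1,\ldots,h_T\in V_c$ gives $\kappa\sum_tC_t(D)$. Thus \eqref{eq:minmax} is the dictionary learning problem with the directions of the codes held fixed. The substitution $s_t=1/\theta_t$ leads to the convex program
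\begin{equation}\label{eq:program}
\begin{cases}
\begin{aligned}
&\minimize_{(D,s)\in Z} && \Psi(s)\coloneqq\kappa\sum_{t=1}^Ts_t^{-p}\\
&\sbjto && g_t(D,s)\coloneqq\norm{s_tx_t-Dh_t}-\epsilon_ts_t-\delta\leq0\quad\text{for every } t,
\end{aligned}
\end{cases}
\end{equation}
where $Z\coloneqq\DD\times\,]0,+\infty[^T$. A point of $Z$ is \emph{strictly feasible} if all the $g_t$ are negative there.

\begin{theorem}\label{thm:main}
Let $\delta>0$, and let $\DD$ be a compact convex set containing $0$, such as \eqref{eq:standard}. For all $r>0$, $q\in\,]0,1[$ and $h_1,\ldots,h_T\in\R^K$ the following hold.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item The program \eqref{eq:program} has a solution. For any solution $(D',s')$ there is $\lambda'\in\Lambda$ such that $(D',\lambda')$ is a saddle point of \eqref{eq:minmax}.
\item The saddle points of \eqref{eq:minmax} are exactly the pairs $(D,\lambda')$ with $D\in\DD$ and $Dh_t=D'h_t$ for every $t$.
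\end{enumerate}
\end{theorem}

The proof identifies $\lambda'_t$ as the positive multiple of the residual $s'_tx_t-D'h_t$ for which $a_t(\lambda'_t)=p\kappa(s'_t)^{-p-1}$.

\subsection{Conditions for uniqueness}
By Theorem \ref{thm:main}(ii) the dual variable is always unique, and so is the dictionary if the $h_t$ span $\R^K$. For the standard set of dictionaries there is an exact criterion.

\begin{corollary}\label{cor:unique}
Let $\delta>0$, let $\DD$ be given by \eqref{eq:standard}, and put $v_i\coloneqq\sum_th_t(i)\lambda'_t$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item If $v_i\neq0$, every saddle dictionary has $d(i)=v_i/\norm{v_i}$. In particular, the saddle point is unique if no $v_i$ vanishes.
\item Let $I$ be the set of indices $i$ such that $\norm{d(i)}<1$ in some saddle dictionary. The saddle point is unique if and only if the vectors $(h_1(i),\ldots,h_T(i))$, $i\in I$, are linearly independent.
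\end{enumerate}
\end{corollary}

\begin{remark}
The proof in \cite{SC19b} divides by every $\norm{v_i}$, so part (i) gives uniqueness wherever that proof applies. The unconditional uniqueness stated there is false. For example, if $h_t(i)=0$ for all $t$, then $L$ does not depend on $d(i)$.

Uniqueness can fail even when every atom is used. Take $\Hn=\R$, $K=T=2$, $x_1=-x_2=\delta=1$, $\epsilon_1=\epsilon_2=0$ and $h_1=h_2=(\frac12,\frac12)$. With $y=Dh_1$, the program \eqref{eq:program} reduces to minimizing $(1+y)^{-p}+(1-y)^{-p}$ over $]{-1},1[$, so $y=0$. By Theorem \ref{thm:main}, every $(d,-d)$ with $|d|\leq1$ is a saddle dictionary.
\end{remark}

\subsection{Conditions for existence}
Existence for $\delta=0$ is left open in \cite[Remark 3.3]{SC19b}. Our argument settles it when the thresholds are positive.

\begin{proposition}\label{prop:iff}
Let $\DD$ be any nonempty compact convex set, and let $\delta\geq0$ satisfy $\epsilon_t+\delta>0$ for every $t$. Then \eqref{eq:minmax} has a saddle point if and only if \eqref{eq:program} has a strictly feasible point. In that case both conclusions of Theorem \ref{thm:main} hold.
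\end{proposition}

\begin{remark}
For $\delta=0$ the condition says that, for some $D\in\DD$, each ray $\{\theta Dh_t:\theta>0\}$ meets the open ball of radius $\epsilon_t$ about $x_t$. If $0\notin\DD$, the condition can fail even for $\delta>0$. Indeed, for $\Hn=\R$, $K=T=1$, $x_1=h_1=\delta=1$, $\epsilon_1=0$ and $\DD=\{-1\}$, the function $L=r\lambda^q$ is unbounded.
\end{remark}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{The minimizer.} Since $\delta>0$, the point $(0,s)$ is strictly feasible when all the $s_t$ are small. The feasible set is bounded, because $s_t(\norm{x_t}-\epsilon_t)\leq\delta+\norm{Dh_t}$ on it, and $\Psi(s)\to+\infty$ as any $s_t\to0$. Hence \eqref{eq:program} has a solution. At any solution $(D',s')$ every constraint is tight, since otherwise the corresponding $s'_t$ could be increased. So there are unit vectors $u_t$ with
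\begin{equation}\label{eq:tight}
s'_tx_t-D'h_t=\rho_tu_t,\qquad\rho_t\coloneqq\epsilon_ts'_t+\delta>0.
\end{equation}

\emph{The multipliers.} Consider the points $(z_0,\ldots,z_T)\in\R^{1+T}$ for which some $(D,s)\in Z$ satisfies $z_0>\Psi(s)-\Psi(s')$ and $z_t>g_t(D,s)$ for $t=1,\ldots,T$. They form a convex set that misses the origin and is stable under increasing any coordinate. A hyperplane separating it from the origin gives $\mu_0,\ldots,\mu_T\geq0$, not all zero, with
\[
\mu_0\big(\Psi(s)-\Psi(s')\big)+\sum_{t=1}^T\mu_tg_t(D,s)\geq0\quad\text{for all }(D,s)\in Z.
\]
A strictly feasible point shows that $\mu_0>0$, so we may take $\mu_0=1$. The left side vanishes at $(D',s')$, and it is differentiable there because $\rho_t>0$. With $\lambda'_t\coloneqq\mu_tu_t$, the first order conditions in $s_t$ and in $D$ read
\begin{equation}\label{eq:foc}
a_t(\lambda'_t)=p\kappa(s'_t)^{-p-1},\qquad
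\sum_{t=1}^T\ip{\lambda'_t}{(D-D')h_t}\leq0\quad\text{for all } D\in\DD.
\end{equation}
The first shows that $\lambda'\in\Lambda$. The second says that $L(D',\lambda')\leq L(D,\lambda')$.

\emph{The identity.} Substituting for $D'h_t$ from \eqref{eq:tight}, we get for every $\lambda\in\Lambda$
\[
L(D',\lambda)=\sum_{t=1}^T\Big[r\,a_t(\lambda_t)^q-s'_t\,a_t(\lambda_t)\Big]
+\sum_{t=1}^T\rho_t\Big[\ip{\lambda_t}{u_t}-\norm{\lambda_t}\Big].
\]
By \eqref{eq:young} and \eqref{eq:foc}, the first bracket is largest exactly when $a_t(\lambda_t)=a_t(\lambda'_t)$. By the Cauchy--Schwarz inequality, the second is largest exactly when $\lambda_t$ is a positive multiple of $u_t$. Since $a_t$ is positively homogeneous, $\lambda'_t$ is the only vector with both properties. So $\lambda'$ is the unique maximizer of $L(D',\cdot)$, and (i) follows.

\emph{All saddle points.} If $(D,\lambda)$ is any saddle point, then
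\[
L(D',\lambda')\leq L(D,\lambda')\leq L(D,\lambda)\leq L(D',\lambda),
\]
and hence $\lambda=\lambda'$. The smooth functions $L(D,\cdot)$ and $L(D',\cdot)$ on the open set $\Lambda$ therefore both have zero gradient at $\lambda'$. Their gradients in $\lambda_t$ differ by $(D'-D)h_t$, so $Dh_t=D'h_t$. The converse holds because $L$ depends on $D$ only through the vectors $Dh_t$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:unique}]
A saddle dictionary maximizes $\sum_t\ip{\lambda'_t}{Dh_t}=\sum_i\ip{v_i}{d(i)}$ over a product of unit balls. This gives (i).

For (ii), the saddle dictionaries form a convex set by Theorem \ref{thm:main}(ii). For $i\notin I$ their $i$th atoms form a convex subset of the unit sphere, which is a single point. So the difference $(e(i))_i$ of two saddle dictionaries vanishes outside $I$ and satisfies $\sum_{i\in I}h_t(i)e(i)=0$ for every $t$. Linear independence forces it to be zero.

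Conversely, suppose that $\sum_{i\in I}\beta_ih_t(i)=0$ for every $t$, with the $\beta_i$ not all zero. By averaging, one saddle dictionary has $\norm{d(i)}<1$ for all $i\in I$ at once. Adding $\beta_iw$ to each of these atoms, for a small nonzero $w\in\Hn$, keeps the dictionary in $\DD$ and changes no $Dh_t$. This gives a second saddle dictionary.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:iff}]
The proof of Theorem \ref{thm:main} used $\delta>0$ and $0\in\DD$ only to obtain a strictly feasible point and the inequalities $\rho_t>0$. It therefore proves sufficiency and the last assertion.

Conversely, let $(D,\lambda)$ be a saddle point. Put $u_t\coloneqq\lambda_t/\norm{\lambda_t}$ and $s_t\coloneqq rq\,a_t(\lambda_t)^{q-1}>0$. The equation $\nabla_{\lambda_t}L(D,\lambda)=0$ reads
\[
s_tx_t-Dh_t=(\epsilon_ts_t+\delta)u_t,
\]
and its right side is nonzero. Hence $g_t=0$ and $\partial g_t/\partial s_t=a_t(u_t)>0$ at $(D,s)$. Decreasing each $s_t$ slightly gives a strictly feasible point.
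\end{proof}

\begin{thebibliography}{ABDFM17}

\bibitem[ABDFM17]{ABDFM17}
A.~Y. Aravkin, J.~V. Burke, D.~Drusvyatskiy, M.~P. Friedlander, and K.~MacPhee.
\newblock Foundations of gauge and perspective duality.
\newblock arXiv:1702.08649, 2017.

\bibitem[AEB06]{AEB06}
M.~Aharon, M.~Elad, and A.~Bruckstein.
\newblock K-SVD: An algorithm for designing overcomplete dictionaries for sparse representation.
\newblock \emph{IEEE Transactions on Signal Processing}, 54(11):4311--4322, 2006.

\bibitem[BV04]{BV04}
S.~Boyd and L.~Vandenberghe.
\newblock \emph{Convex Optimization}.
\newblock Cambridge University Press, 2004.

\bibitem[CC62]{CC62}
A.~Charnes and W.~W. Cooper.
\newblock Programming with linear fractional functionals.
\newblock \emph{Naval Research Logistics Quarterly}, 9:181--186, 1962.

\bibitem[Gri21]{Gri21}
B.~Grimmer.
\newblock Radial duality part I: Foundations.
\newblock arXiv:2104.11179, 2021.

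\bibitem[MBPS10]{MBPS10}
J.~Mairal, F.~Bach, J.~Ponce, and G.~Sapiro.
\newblock Online learning for matrix factorization and sparse coding.
\newblock \emph{Journal of Machine Learning Research}, 11:19--60, 2010.

\bibitem[OF97]{OF97}
B.~A. Olshausen and D.~J. Field.
\newblock Sparse coding with an overcomplete basis set: A strategy employed by V1?
\newblock \emph{Vision Research}, 37(23):3311--3325, 1997.

\bibitem[SC19a]{SC19a}
M.~R. Sheriff and D.~Chatterjee.
\newblock On convex duality in linear inverse problems.
\newblock arXiv:1908.06065, 2019.

\bibitem[SC19b]{SC19b}
M.~R. Sheriff and D.~Chatterjee.
\newblock Dictionary learning with almost sure error constraints.
\newblock arXiv:1910.08828, 2019.

\bibitem[SC20]{SC20}
M.~R. Sheriff and D.~Chatterjee.
\newblock Novel min-max reformulations of linear inverse problems.
\newblock arXiv:2007.02448, 2020.

\bibitem[SRM22]{SRM22}
M.~R. Sheriff, F.~F. Redel, and P.~Mohajerin Esfahani.
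\newblock Fast algorithm for constrained linear inverse problems.
\newblock arXiv:2212.01068, 2022.

\end{thebibliography}

\end{document}
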